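# Quasi-Equilibrium Problems in Banach Spaces with Lower Semicontinuous Constraints and Acyclic Sublevel Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Alleche and Rădulescu solved quasi-equilibrium problems in real Banach spaces for upper semicontinuous, quasi-convex equilibrium bifunctions. Their constraint mapping is lower semicontinuous, has closed convex values in a compact set, and has a closed set of fixed points. We keep their compactness, closedness and semicontinuity assumptions and weaken convexity. The constraint values need only be acyclic and uniformly locally paraconvex. At each feasible point where the bifunction is also jointly lower semicontinuous at the diagonal, its negative sublevel sets need only be acyclic or empty. There is no restriction on dimension, and the constraint mapping need not have a closed graph or a continuous selection. We apply the method to generalized Nash games. We also show that the condition at the diagonal cannot be omitted in any infinite-dimensional Banach space.

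**Keywords** Quasi-equilibrium problem · Lower semicontinuity · Acyclic set · Paraconvex set · Fixed point

**Mathematics Subject Classification** 47J20 · 49J53 · 54C60 · 55M20

## 1 Introduction

The inequality of Ky Fan [1], now usually called the equilibrium problem, gives a single format for optimization problems, variational inequalities and noncooperative games. When the constraint set depends on the unknown, one speaks of a quasi-equilibrium problem. Classical existence theorems require this dependence to be both upper and lower semicontinuous.

Cubiotti [2,3] showed that, in finite dimensions, upper semicontinuity can be replaced by closedness of the set of fixed points of the constraint mapping. Castellani and Giuli [4] carried this over to separable Banach spaces. Alleche and Rădulescu [5, Theorem 4.1] treated arbitrary Banach spaces, with constraint values in a compact set. Later developments include [6,7]. These results rest on convexity and on the selection theorems of Michael [8], and the conclusion of [5] raises the question of weakening the convexity assumptions.

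Topological substitutes for convexity have a long history. For upper semicontinuous mappings they go back to Eilenberg and Montgomery [9] and Debreu [10]; see Park [11] for quasi-equilibrium problems. For a constant constraint set, contractible and acyclic level sets were used by McClendon [12]. The selection theorems of Uspenskij [13], Banakh and Cauty [14] and Valov [15] handle open-graph mappings with contractible or acyclic values, but on finite-dimensional domains or, more generally, C-spaces. The Hilbert cube is not such a domain.

Two obstacles arise for lower semicontinuous constraints in infinite dimensions. First, contractibility alone is not enough: as is well known, the mapping $x\mapsto Q\setminus\{x\}$ on the Hilbert cube $Q$ has an open graph, contractible values and no fixed point. Second, limits of finite-dimensional approximate solutions need not be feasible, because the constraint graph is not closed.

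Our main result, Theorem 4.1, overcomes both obstacles and contains [5, Theorem 4.1]. Under the same compactness, closedness and semicontinuity assumptions, it relaxes each of the three convexity hypotheses.

- The domain may be any retract of the space.
- The constraint values may be acyclic and uniformly locally paraconvex.
- At each feasible point where the bifunction is jointly lower semicontinuous at the diagonal, quasi-convexity may be replaced by acyclicity of the nonempty negative sublevel sets. No geometric regularity of these sets is required.

To our knowledge, the theorem is new in infinite dimensions even for convex constraint values and a continuous bifunction.

The idea is to parametrize points of the constraint sets by finitely many real numbers, without discretizing the unknown. Feasibility then stays exact, and only finitely many homology groups matter. Section 2 fixes the notation, and Sect. 3 proves the coincidence theorem behind this reduction. Section 4 contains the existence results. Section 5 tests their hypotheses on examples.

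## 2 Notations and Preliminaries

Throughout, $E$ is a real Banach space, $B(c,\rho)$ is an open ball, and $d(z,S)$ is the distance from $z$ to $S$, with $d(z,\emptyset)=+\infty$. Products carry the maximum metric. For $O\subset X\times E$ we write $O(x)=\{y:(x,y)\in O\}$.

Given $C\subset E$, $A:C\rightrightarrows C$ and $\Phi:C\times C\to\mathbb R$, the quasi-equilibrium problem is

$$\text{find } x^*\in A(x^*)\ \text{ such that }\ \Phi(x^*,y)\ge 0\quad\forall y\in A(x^*).\tag{QEP}$$

We write $\operatorname{grph}(A)$ for the graph of $A$ and $\operatorname{fix}(A)=\{x:x\in A(x)\}$. The result to be improved is the following.

**Theorem 2.1** ([5, Theorem 4.1]) *Let $C_0\subset C$ be nonempty, closed and convex, and let $K\subset C_0$ be compact. Suppose that $A_{|C_0}$ is lower semicontinuous with nonempty closed convex values in $K$, and that $D=\operatorname{fix}(A_{|C_0})$ is nonempty and closed. Suppose also that $\Phi(x,x)=0$ on $D$, and that the restriction of $\Phi$ to $D\times C$ is upper semicontinuous and quasi-convex in its second variable. Then* (QEP) *has a solution.*

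Let $X$ be a metric space and let $A:X\rightrightarrows E$ be lower semicontinuous with nonempty values. Then $(x,y)\mapsto d(y,A(x))$ is upper semicontinuous, and $x\mapsto A(x)\cap F(x)$ is lower semicontinuous for every open $F\subset X\times E$. By Michael's theorem [8], $A$ has a continuous selection if its values are closed and convex.

By Dugundji's theorem [16], a continuous map from a closed subset of a metric space into a convex subset of $E$ extends continuously to the whole space, with values in the same convex set. In particular, nonempty closed convex sets are retracts of $E$.

We use reduced singular homology $\widetilde H_*$ over an arbitrary fixed field. A space is *acyclic* if it is nonempty and all these groups vanish. Contractible spaces are acyclic. The support $|c|$ of a singular chain $c$ is the union of the images of its simplices, and is compact. Standard facts from algebraic and differential topology can be found in [17,18].

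**Definition 2.1** Let $0<\alpha<1$ and $r>0$. A nonempty set $S\subset E$ is *$(\alpha,r)$-paraconvex* if

$$d(z,S)\le\alpha\rho\qquad\text{whenever } c\in E,\ 0<\rho\le r,\ z\in\operatorname{conv}\big(S\cap B(c,\rho)\big).$$

A mapping has *uniformly locally paraconvex* values if one pair $(\alpha,r)$ serves for all of them.

This is the paraconvexity of Michael [19], required only at small radii; see [20] for related notions. Convex sets satisfy it for all $\alpha$ and $r$.

Sets of positive reach also satisfy it. Suppose that $E$ is a Hilbert space and that every $z$ with $d:=d(z,S)<\ell$ has a nearest point $p\in S$ such that

$$\langle z-p,y-p\rangle\le \frac{d}{2\ell}\|y-p\|^2\qquad\forall y\in S.$$

Let $z=\sum\lambda_iy_i$ be a convex combination of points of $S\cap B(c,\rho)$, where $\rho\le\ell/2$. Then $d^2\le\sum\lambda_i\|y_i-z\|^2\le\rho^2$. Averaging the displayed inequality gives $d^2\le d(\rho^2+d^2)/(2\ell)$, so $d\le\rho/2$. Thus $S$ is $(1/2,\ell/2)$-paraconvex. This covers all compact smooth submanifolds of Euclidean space, with or without boundary [21].

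Paraconvexity enters only through the next lemma, whose proof is Michael's iteration from [19].

**Lemma 2.1** *Let $X$ be a metric space and let $A:X\rightrightarrows E$ be lower semicontinuous with nonempty, closed, $(\alpha,r)$-paraconvex values. Then the following holds with $\kappa=2/(1-\alpha)$.*

**(R)** *Let $T$ be a metric space, and let $\xi:T\to X$, $f:T\to E$ and $\varrho:T\to(0,r]$ be continuous, with $d(f(t),A(\xi(t)))<\varrho(t)$ for all $t$. Then there is a continuous $s:T\to E$ such that*
$$s(t)\in A(\xi(t)),\qquad\|s(t)-f(t)\|\le\kappa\varrho(t)\qquad\forall t\in T.$$

*Proof* Put $\beta=(1+\alpha)/2$ and $f_0=f$. Suppose that $f_n$ is continuous and $d(f_n(t),A(\xi(t)))<\beta^n\varrho(t)$ for all $t$. The mapping

$$t\mapsto\operatorname{clconv}\big(A(\xi(t))\cap B(f_n(t),\beta^n\varrho(t))\big)$$

is lower semicontinuous with nonempty closed convex values. Let $f_{n+1}$ be a continuous selection of it. Then

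$$\|f_{n+1}(t)-f_n(t)\|\le\beta^n\varrho(t),\qquad d(f_{n+1}(t),A(\xi(t)))\le\alpha\beta^n\varrho(t)<\beta^{n+1}\varrho(t).$$

Hence $(f_n)$ converges uniformly. Its limit has the required properties, since the values of $A$ are closed and $\sum_{n\ge0}\beta^n=\kappa$. □

## 3 A Coincidence Theorem with Finitely Many Parameters

In this section $X$ is a nonempty compact convex subset of $E$, and $N\ge1$. We call open sets $O_0\subset\dots\subset O_N$ of $X\times E$ an *$N$-filtration* if, for every $x\in X$:

- $O_0(x)\ne\emptyset$;
- for $0\le j<N$, the inclusion $O_j(x)\subset O_{j+1}(x)$ induces the zero map on $\widetilde H_j$.

For a simplex $\tau$ of a simplicial complex, $\operatorname{St}\tau$ denotes the union of the closed simplices containing $\tau$. Vertices are always linearly ordered.

The first lemma follows the usual construction of chain maps over skeleta, as in [14,15]. What matters here is that the compact set $L$ is chosen before the complex.

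**Lemma 3.1** *For every $N$-filtration there are a nonempty compact set $L\subset O_N$ and $\lambda>0$ with the following property. Let $T$ be a finite simplicial complex of dimension at most $N$, and let $\xi:|T|\to X$ be continuous with $\operatorname{diam}\xi(\operatorname{St}\tau)<\lambda$ for every simplex $\tau$. Then there is a chain map $\varphi$ from the simplicial chains of $T$ to the singular chains of $E$ which sends vertices to points and satisfies*

$$\xi(\operatorname{St}\tau)\times|\varphi(\tau)|\subset L\qquad\text{for every simplex }\tau.$$

*Proof* We construct finite families $\mathcal C_0,\dots,\mathcal C_N$. Each member of $\mathcal C_j$ is a pair $(Y,c)$, where $Y\subset X$ is compact, $c$ is a singular $j$-chain, and $Y\times|c|\subset O_j$.

Every $x\in X$ has a compact neighborhood $Y$ in $X$ such that $Y\times\{y\}\subset O_0$ for some $y$. Let $\mathcal C_0$ consist of finitely many such pairs $(Y,y)$, chosen so that the interiors of the sets $Y$ cover $X$.

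Suppose that $\mathcal C_j$ is given and $j<N$. Call a tuple $(Y_0,c_0),\dots,(Y_{j+1},c_{j+1})$ of its members *admissible* if $Y'=\bigcap_iY_i$ is nonempty and $z=\sum_i(-1)^ic_i$ is a reduced cycle. For $x\in Y'$, the cycle $z$ lies in $O_j(x)$, so $z=\partial w$ for a chain $w$ in $O_{j+1}(x)$. Since $|w|$ is compact, $Y\times|w|\subset O_{j+1}$ for some compact neighborhood $Y$ of $x$. Keep finitely many such pairs $(Y,w)$, so that the interiors of the sets $Y$ cover $Y'$. Doing this for each of the finitely many admissible tuples gives $\mathcal C_{j+1}$.

Let $L$ be the union of all the sets $Y\times|c|$ obtained. Let $\lambda$ be a common Lebesgue number of the finitely many covers used.

Given $T$ and $\xi$, we assign to each $j$-simplex $\tau$ a pair $(Y_\tau,\varphi(\tau))\in\mathcal C_j$ with $\xi(\operatorname{St}\tau)\subset Y_\tau$. For vertices this is possible by the choice of $\lambda$.

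Suppose that it has been done on the $j$-skeleton and that $\varphi$ is a chain map there. Let $\tau$ be a $(j+1)$-simplex with faces $\tau_0,\dots,\tau_{j+1}$. Since $\operatorname{St}\tau\subset\operatorname{St}\tau_i$, we have $\xi(\operatorname{St}\tau)\subset\bigcap_iY_{\tau_i}$. Moreover, $\sum_i(-1)^i\varphi(\tau_i)=\varphi(\partial\tau)$ is a reduced cycle. The pairs assigned to the faces therefore form an admissible tuple. One of the pairs $(Y,w)$ kept for this tuple satisfies $\xi(\operatorname{St}\tau)\subset Y$, and we assign it to $\tau$. Then $\partial\varphi(\tau)=\varphi(\partial\tau)$. □

The second lemma is an approximate form of a known principle: the fixed points of a family of maps project essentially onto the parameter space. It originates with Browder [22] for one parameter; see Mertens [23] for several.

**Lemma 3.2** *Let $\Theta:X\times\mathbb R^N\to X$ be continuous, let $\mathbb B\subset\mathbb R^N$ be a closed Euclidean ball centered at $0$, and let $\varepsilon>0$. Then there are a compact oriented smooth $N$-manifold $M$ with boundary and continuous maps*

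$$\xi:M\to X,\qquad \upsilon:(M,\partial M)\to(\mathbb B,\partial\mathbb B)$$

*such that $\upsilon$ has degree $\pm1$ and $\|\xi(t)-\Theta(\xi(t),\upsilon(t))\|<\varepsilon$ for all $t\in M$.*

*Proof* Cover $X$ by balls $B(x_i,\varepsilon/2)$, $1\le i\le m$, with $x_i\in X$. A subordinate partition of unity is a continuous map $b$ from $X$ to the standard simplex $\Delta\subset\mathbb R^m$. Let $q:\mathbb R^m\to\Delta$ be the Euclidean projection, and put $a(p)=\sum_iq_i(p)x_i$. Then $a:\mathbb R^m\to X$ is Lipschitz, with some constant $\Lambda\ge1$, and $\|a(b(x))-x\|<\varepsilon/2$ on $X$.

Choose a smooth map $k:\mathbb R^m\times\mathbb R^N\to\mathbb R^m$ such that

$$\big|k(p,u)-b(\Theta(a(p),u))\big|<\frac{\varepsilon}{4\Lambda}\qquad\forall (p,u).$$

The map $k$ is bounded. Put $h(p,u)=p-k(p,u)$. By Sard's theorem, some $w$ with $|w|<\varepsilon/(4\Lambda)$ is a regular value of $h$ and of its restrictions to $\mathbb R^m\times\partial\mathbb B$ and $\mathbb R^m\times\{0\}$. Then

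$$M=h^{-1}(w)\cap(\mathbb R^m\times\mathbb B)$$

is a compact $N$-manifold with boundary $M\cap(\mathbb R^m\times\partial\mathbb B)$. We orient it as a regular level set.

Put $\xi(p,u)=a(p)$ and $\upsilon(p,u)=u$. On $M$ we have $|p-b(\Theta(a(p),u))|<\varepsilon/(2\Lambda)$. Applying $a$ gives the stated estimate.

At each point $(p,0)\in M$ the derivative $\partial_ph$ is invertible. So $0$ is a regular value of $\upsilon$, and, up to one overall sign, the local degrees of $\upsilon$ are the signs of $\det\partial_ph(p,0)$. These signs add up to the Brouwer degree of $h(\cdot,0)$ at $w$ on a large ball. That degree is $1$, because $k$ is bounded. □

**Theorem 3.1** *Let $O_0\subset\dots\subset O_N$ be an $N$-filtration, let $\pi:E\to\mathbb R^N$ be continuous, and put*

$$U=\{(x,\pi(y)):(x,y)\in O_N\}.$$

*Then, for every continuous $\theta:U\to X$, there is $(x,y)\in O_N$ such that $\theta(x,\pi(y))=x$.*

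*Proof* Suppose not, and take $L$ and $\lambda$ from Lemma 3.1. The set $L'=\{(x,\pi(y)):(x,y)\in L\}$ is compact, so

$$\varepsilon:=\min_{(x,u)\in L'}\|x-\theta(x,u)\|>0.$$

Extend $\theta_{|L'}$ to a continuous map $\Theta:X\times\mathbb R^N\to X$. Choose $\mathbb B$ so that $L'\subset X\times\operatorname{int}\mathbb B$, and take $M,\xi,\upsilon$ from Lemma 3.2. By the choice of $\varepsilon$, no pair $(\xi(t),\upsilon(t))$ lies in $L'$. Hence $e(t,y)=\upsilon(t)-\pi(y)$ defines a continuous map

$$e:W\to\mathbb R^N\setminus\{0\},\qquad W=\{(t,y)\in M\times E:(\xi(t),y)\in L\}.$$

Triangulate $M$, with $\partial M$ as a subcomplex, so finely that Lemma 3.1 applies, and let $\varphi$ be the resulting chain map. Regard simplicial chains as singular chains, and define

$$\Psi([v_0,\dots,v_k])=\sum_{i=0}^k\,[v_0,\dots,v_i]\times\varphi([v_i,\dots,v_k]),$$

where $\times$ is the cross product of singular chains. This is a chain map, being the composite of the Alexander–Whitney diagonal, $\mathrm{id}\otimes\varphi$ and the cross product.

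If $(t,y)\in|\Psi(\tau)|$, then $t\in\tau$ and $y\in|\varphi(\tau')|$ for some face $\tau'$ of $\tau$. Since $\tau\subset\operatorname{St}\tau'$, we get $(\xi(t),y)\in L$. Thus $\Psi$ takes values in the chains of $W$.

Let $\mu$ be the fundamental chain of $M$, and put $z=\Psi(\partial\mu)=\partial\Psi(\mu)$. The cycle $z$ bounds in $W$, so

$$[e_\#z]=0\quad\text{in }\widetilde H_{N-1}(\mathbb R^N\setminus\{0\}).\tag{1}$$

On the other hand, $z$ is supported in $W\cap(\partial M\times E)$, where $\upsilon(t)\in\partial\mathbb B$ and $\pi(y)\in\operatorname{int}\mathbb B$. On this set the maps $\upsilon(t)-\sigma\pi(y)$, $0\le \sigma\le1$, never vanish. So $e$ is homotopic there to $\upsilon\circ\mathrm{pr}$, where $\mathrm{pr}(t,y)=t$.

The chain map $\mathrm{pr}_\#\Psi$ fixes vertices and sends each simplex to a chain supported in that simplex. By the acyclic carrier theorem, its restriction to $\partial M$ is chain homotopic, within $\partial M$, to the inclusion of simplicial into singular chains. Consequently,

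$$[e_\#z]=\upsilon_*[\partial\mu]=\pm[\partial\mathbb B]\ne0,$$

because $\upsilon$ has degree $\pm1$. This contradicts (1). □

## 4 Existence of Solutions of the Quasi-Equilibrium Problem: A Homological Approach

We first prove a fixed point result for relatively open parts of a lower semicontinuous mapping. Convexity is needed only where the graph approaches the diagonal over the set $D$.

**Proposition 4.1** *Let $X\subset E$ be nonempty, compact and convex. Let $A:X\rightrightarrows X$ be lower semicontinuous and satisfy* (R) *for some $r,\kappa>0$. Let $D\subset X$ be a closed set containing $\operatorname{fix}(A)$, and let $F\subset X\times E$ be open. Put*

$$H(x)=A(x)\cap F(x),\qquad Z=\{x\in D:(x,x)\in\operatorname{cl}\operatorname{grph}(H_{|D})\},$$

*and assume that*

1. *$H(x)$ is acyclic for every $x\in X$;*
2. *$H(x)$ is convex for every $x\in Z$.*

*Then $H$ has a fixed point.*

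*Proof* Suppose that $H$ has no fixed point. Note that $H$ is lower semicontinuous with nonempty values, and that $Z$ is compact. Interiors and neighborhoods of subsets of $X$ are taken in $X$.

*Step 1: a selection near $Z$.* We start with an observation. Let $Y\subset X$ be compact, and let $f$ be a continuous $E$-valued map on an open neighborhood of $Y$, with $f(x)\in H(x)$ for $x\in Y$. Then $H$ has a continuous selection on a neighborhood of $Y$.

Indeed, for small $\varepsilon\in(0,r]$ the inequalities

$$d(f(x),A(x))<\varepsilon,\qquad \kappa\varepsilon<d\big((x,f(x)),(X\times E)\setminus F\big)$$

hold on $Y$, hence on an open neighborhood of $Y$. On that neighborhood, (R) gives a continuous selection of $A$ within $\kappa\varepsilon$ of $f$. Its graph lies in $F$, which proves the observation.

Applying it to singletons and constant maps, we find a continuous selection of $H$ near each point of $Z$. Combine finitely many of these by a partition of unity. The resulting map is continuous near $Z$, and by assumption 2 its value at each $x\in Z$ lies in $H(x)$.

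Now apply the observation with $Y=Z$. We obtain a closed set $V\subset X$ with $Z\subset\operatorname{int}V$, and a continuous selection $g$ of $H_{|V}$. If $Z=\emptyset$, take $V=\emptyset$. Define

$$H'(x)=\begin{cases}\{g(x)\},&x\in V,\\ H(x),&x\notin V.\end{cases}$$

*Step 2: the number of parameters.* There is $\gamma>0$ such that

$$d(x,H'(x))\ge\gamma\qquad\forall x\in D.\tag{2}$$

On $V$, this follows from compactness and $g(x)\ne x$. If it failed on $D\setminus V$, there would be $x_n\in D\setminus V$ and $y_n\in H(x_n)$ with $\|x_n-y_n\|\to0$. A cluster point of $(x_n)$ would then lie in $Z\setminus\operatorname{int}V$, which is empty.

Fix $\delta>0$ with $3\delta\le r$ and $3(\kappa+1)\delta<\gamma$. Cover $X$ by balls $B(c_i,\delta)$, $1\le i\le N$. For $y\in E$ and $u\in[0,\infty)^N\setminus\{0\}$, put

$$\pi(y)=\big(\max\{0,\,2\delta-\|y-c_i\|\}\big)_{i=1}^N,\qquad a(u)=\frac{\sum_iu_ic_i}{\sum_iu_i}.$$

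Then

$$d(y,X)<\delta\quad\Longrightarrow\quad\pi(y)\ne0\ \text{ and }\ \|a(\pi(y))-y\|<2\delta.\tag{3}$$

*Step 3: an $N$-filtration.* Put $P_N=\{(x,y)\in F:d(y,H(x))<\delta\}$. For $j=N-1,\dots,0$, define successively

$$\varrho_j(x,y)=\min\Big\{r,\ \frac1{2\kappa}\,d\big((x,y),(X\times E)\setminus P_{j+1}\big)\Big\},$$

$$P_j=\{(x,y)\in X\times E:d(y,A(x))<\varrho_j(x,y)\}.$$

Each $\varrho_j$ is continuous, each $P_j$ is open, and $\operatorname{grph}(H)\subset P_j\subset P_{j+1}$.

Fix $x$ and $j<N$. Apply (R) with $T=P_j(x)$, $\xi\equiv x$, $f(y)=y$ and $\varrho=\varrho_j(x,\cdot)$. We get a continuous map $s:P_j(x)\to A(x)$ such that each segment $[y,s(y)]$ lies in $P_{j+1}(x)$. Since $P_{j+1}\subset F$, the map $s$ takes values in $H(x)$. The inclusion $P_j(x)\subset P_{j+1}(x)$ is therefore homotopic to a map that factors through the acyclic set $H(x)$. So it induces zero on reduced homology.

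The graph of $g$ is a compact subset of $P_0$. Choose $\delta'\in(0,\delta]$ with $B(g(x),\delta')\subset P_0(x)$ for all $x\in V$, and put

$$O_j=P_j\setminus\{(x,y):x\in V,\ \|y-g(x)\|\ge\delta'\}.$$

The removed set is closed, so $O_j$ is open. We have $O_j(x)=B(g(x),\delta')$ for $x\in V$, and $O_j(x)=P_j(x)$ otherwise. Hence $(O_j)$ is an $N$-filtration, and

$$d(y,H'(x))<\delta\qquad\forall(x,y)\in O_N.\tag{4}$$

*Step 4: an exact coincidence.* Let $U$ be as in Theorem 3.1. By (3) and (4), $d(a(u),A(x))<3\delta$ for all $(x,u)\in U$. Property (R) gives a continuous map $\theta:U\to X$ with

$$\theta(x,u)\in A(x),\qquad\|\theta(x,u)-a(u)\|\le3\kappa\delta.$$

By Theorem 3.1, $x=\theta(x,\pi(y))$ for some $(x,y)\in O_N$. Then $x\in A(x)$, so $x\in D$. But (3) and (4) give

$$d(x,H'(x))<3\kappa\delta+2\delta+\delta<\gamma,$$

contrary to (2). □

We can now prove the main result.

**Theorem 4.1** *Let $C$ be a subset of a real Banach space $E$, let $A:C\rightrightarrows C$, and let $\Phi:C\times C\to\mathbb R$. Let $C_0\subset C$ be a retract of $E$, and let $K\subset C_0$ be compact. Put*

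$$D=\operatorname{fix}(A_{|C_0}),\qquad\Gamma=\operatorname{grph}(A_{|D}),\qquad G_\eta(x)=\{y\in A(x):\Phi(x,y)<-\eta\}.$$

*Assume that*

1. *$A_{|C_0}$ is lower semicontinuous, and its values are closed, acyclic, uniformly locally paraconvex subsets of $K$;*
2. *$D$ is closed, and $\Phi(x,x)\ge0$ for every $x\in D$;*
3. *$\Phi_{|\Gamma}$ is upper semicontinuous;*
4. *for each $x\in D$, at least one of the following holds:*

   *(a) $G_\eta(x)$ is convex for every $\eta>0$;*

   *(b) $G_\eta(x)$ is acyclic or empty for every $\eta>0$, and $\Phi_{|\Gamma}$ is lower semicontinuous at $(x,x)$.*

*Then* (QEP) *has a solution in $K$.*

*Proof* Let $\psi:E\to C_0$ be a retraction, and let $X=\operatorname{clconv}K$, which is compact. Define $\widehat A:X\rightrightarrows X$ by $\widehat A(x)=A(\psi(x))$. This mapping is lower semicontinuous, and it satisfies (R) by Lemma 2.1. Its values lie in $K$, where $\psi$ is the identity. Hence $\operatorname{fix}(\widehat A)=D$, and $\widehat A=A$ on the compact set $D$.

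Suppose that no point of $D$ solves (QEP). By assumption 3, the set $\{(x,y)\in\Gamma:\Phi(x,y)<-\eta\}$ is open in $\Gamma$. By lower semicontinuity of $A$, the sets $\{x\in D:G_\eta(x)\neq\emptyset\}$ are therefore open in $D$. They increase as $\eta\downarrow0$, and they cover $D$. So there is $\eta>0$ such that $G_\eta(x)\ne\emptyset$ for all $x\in D$.

Choose an open set $F_0\subset X\times E$ with $F_0\cap\Gamma=\{(x,y)\in\Gamma:\Phi(x,y)<-\eta\}$, and put $F=F_0\cup((X\setminus D)\times E)$. Then $F$ is open, and

$$H(x):=\widehat A(x)\cap F(x)=\begin{cases}G_\eta(x),&x\in D,\\ \widehat A(x),&x\in X\setminus D.\end{cases}$$

All values of $H$ are acyclic.

Let $x$ belong to the set $Z$ of Proposition 4.1. Then $(x,x)$ is a limit of points of $\Gamma$ at which $\Phi<-\eta$, whereas $\Phi(x,x)\ge0$. Thus 4(b) fails at $x$. So 4(a) holds, and $H(x)$ is convex.

Proposition 4.1 now gives a point $x\in H(x)$. It belongs to $D$ and satisfies $\Phi(x,x)<-\eta$, contrary to assumption 2. □

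**Remark 4.1** Theorem 2.1 is the special case in which $C_0$ and the constraint values are convex and 4(a) holds everywhere. Nonemptiness of $D$ is now part of the conclusion. The proof uses assumption 4 only for $\eta$ in a sequence tending to $0$, the same for all $x$.

**Remark 4.2** Closedness and paraconvexity of the values were used only to obtain (R). That property also holds for the mappings considered in [4]. Their values are nonempty convex subsets of $K$ which contain the inside points of their closures, that is, the points lying in no proper closed face.

To see this, apply Lemma 2.1 to $\operatorname{cl}A$, obtaining $s_1$. The inside points form a dense convex subset of each $\operatorname{cl}A(x)$. So [8, Theorem 3.1‴], applied in the separable closed span of $K$, gives a continuous $s_2$ such that $s_2(t)$ is an inside point of $\operatorname{cl}A(\xi(t))$. Put $w=\varrho/(r+\operatorname{diam}K)$. Then $(1-w)s_1+ws_2$ takes inside points as values, and it verifies (R) with constant $\kappa+1$.

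For continuous bifunctions, assumption 4 becomes purely topological.

**Corollary 4.1** *Suppose that assumptions 1 and 2 of Theorem 4.1 hold and that $\Phi_{|\Gamma}$ is continuous. If $G_\eta(x)$ is acyclic or empty for all $x\in D$ and $\eta>0$, then* (QEP) *has a solution.*

*In particular, this is so if for every $x\in D$ there is a point $c(x)\in A(x)$ such that, for all $y\in A(x)$,*

$$[c(x),y]\subset A(x)\qquad\text{and}\qquad\Phi(x,z)\le\Phi(x,y)\quad\forall z\in[c(x),y].$$

*No regularity of $x\mapsto c(x)$ is required.*

*Proof* In the first case, 4(b) holds at every point of $D$. In the second, each nonempty $G_\eta(x)$ is star-shaped about $c(x)$, hence acyclic. □

We next turn to generalized games with finitely many players. The result combines the constraint hypothesis of Cubiotti [3] with a topological condition in the spirit of Debreu [10]. As usual, $(y_i,x_{-i})$ denotes $x$ with its $i$th component replaced by $y_i$.

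**Theorem 4.2** *For $1\le i\le n$, let $X_i$ be a nonempty compact convex subset of a real Banach space $E_i$. Put $X=\prod_iX_i$, and let $A_i:X\rightrightarrows X_i$ and $f_i:X\to\mathbb R$. Assume that*

1. *each $A_i$ is lower semicontinuous with closed, acyclic, uniformly locally paraconvex values;*
2. *$D=\{x\in X:x_i\in A_i(x)\text{ for all }i\}$ is closed;*
3. *each $f_i$ is continuous;*
4. *for all $i$, $x\in D$ and $t<f_i(x)$, the set $\{y_i\in A_i(x):f_i(y_i,x_{-i})<t\}$ is acyclic or empty.*

*Then there is $x\in D$ such that $f_i(x)\le f_i(y_i,x_{-i})$ for all $i$ and all $y_i\in A_i(x)$.*

*Proof* Give $E=\prod_iE_i$ the maximum norm, and extend each $f_i$ continuously to $E$. Balls of $E$ are products of balls. Hence the lower semicontinuous mapping $A=\prod_iA_i$ has closed, uniformly locally paraconvex values, and so satisfies (R). Moreover, $\operatorname{fix}(A)=D$.

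Suppose that the conclusion fails. By compactness, there is $\eta>0$ such that the relatively open sets

$$U_i=\{x\in D: f_i(y_i,x_{-i})<f_i(x)-\eta\ \text{ for some }y_i\in A_i(x)\}$$

cover $D$. Choose closed sets $D_i\subset U_i$ that still cover $D$. The set

$$F=\{(x,y)\in X\times E:f_i(y_i,x_{-i})<f_i(x)-\eta\ \text{ for every $i$ with }x\in D_i\}$$

is open. Each $H(x)=A(x)\cap F(x)$ is a product of acyclic sets, and is acyclic by the Künneth formula.

By uniform continuity of the $f_i$ on $X$, the graph of $H_{|D}$ stays at a positive distance from the diagonal. Thus $Z=\emptyset$ and $H$ has no fixed point. This contradicts Proposition 4.1. □

## 5 Examples: Scope and Necessity of the Hypotheses

Every infinite-dimensional Banach space contains a normalized basic sequence $(e_n)_{n\ge0}$. The map $x\mapsto\sum_n2^{-n}x_ne_n$ is then an affine homeomorphism of the Hilbert cube $Q=\prod_{n\ge0}[0,1]$ onto a compact convex subset. The examples on $Q$ can therefore be placed in any such space. In all examples we take $C=C_0=K$.

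The first two examples satisfy the hypotheses of Theorem 4.1 but not those of Theorem 2.1.

**Example 5.1** Let $C=Q$, and let $b:Q\to Q$ be continuous. Put $u(x)=1$ if $x_0<1/2$, and $u(x)=1/2$ otherwise. Define

$$A(x)=\{y\in Q:y_0\le u(x)\},\qquad\Phi(x,y)=\sum_{n\ge0}2^{-n}\Big(\sqrt{|y_n-b_n(x)|}-\sqrt{|x_n-b_n(x)|}\Big).$$

The mapping $A$ is lower semicontinuous and its graph is not closed, while $D=\{x:x_0\le1/2\}$ is closed. Corollary 4.1 applies with

$$c(x)=\big(\min\{b_0(x),u(x)\},b_1(x),b_2(x),\dots\big).$$

Moving away from $c(x)$ in coordinates $1$ and $2$ gives, up to a constant, the function $\frac12\sqrt{|s|}+\frac14\sqrt{|t|}$. Hence $\Phi(x,\cdot)$ is not quasi-convex on $A(x)$ for any $x$.

**Example 5.2** The hypotheses do not imply that $A$ has a continuous selection. Use rational coefficients, and let $C$ be the closed unit ball of $\mathbb R^4$. Let $S\subset\operatorname{int}C$ be a smoothly embedded real projective plane. It is acyclic and has positive reach. Let $\Sigma=\{x\in C:x_1^2+x_2^2=1\}$, and let $\omega:\Sigma\to S$ be a loop that is not null-homotopic.

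Put $A(x)=\{\omega(x)\}$ for $x\in\Sigma$, and $A(x)=S$ otherwise. Then assumption 1 holds and $D=S$ is closed, so Theorem 4.1 applies, for instance with $\Phi=0$. A continuous selection of $A$ would contract $\omega$ in $S$, so there is none.

The remaining examples show what cannot be dropped.

**Example 5.3** *Joint lower semicontinuity in 4(b) cannot be omitted, nor replaced by continuity of $\Phi(x,\cdot)$ at $x$.* Let $C=Q$ and $A\equiv Q$. Let $G\subset Q\times Q$ consist of the pairs $(x,y)$ that satisfy at least one of the following conditions:

(i) $y_0<x_0/2$;

(ii) either $x_0>0$ or $y_0>1/2$, and in addition $|y_n-x_n|>x_0$ for some $n\ge1$ with $nx_0<1$.

The set $G$ is open. We check that every $G(x)$ is contractible.

If $x_0>0$, then $G(x)$ contains the face $\{y_0=0\}$ and is preserved when $y_0$ is decreased. So it deforms onto that convex face.

If $x_0=0$, then $G(x)$ is the product of $(1/2,1]$ and a Hilbert cube with one point removed. The cube is homogeneous [24], so the second factor is homeomorphic to the convex set $Q\setminus\{0\}$.

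Moreover, $G(x)$ misses a neighborhood of $x$. For $x_0=0$, take $\{y_0<1/2\}$. For $x_0>0$, use the fact that only finitely many $n$ occur in (ii).

Put $\Phi=-1$ on $G$ and $\Phi=0$ elsewhere. Then assumptions 1–3 hold, $\Phi(x,\cdot)$ vanishes near $x$, and every $G_\eta(x)$ is contractible or empty. Yet (QEP) has no solution, since no $G(x)$ is empty.

**Example 5.4** *The negative levels in 4(b) cannot be replaced by the level zero.* Let $C=Q$, $A\equiv Q$ and $\Phi(x,y)=-\|x-y\|$. This bifunction is continuous, and $\{y:\Phi(x,y)<0\}=Q\setminus\{x\}$ is contractible. There is no solution.

**Example 5.5** *The paraconvexity radius cannot be allowed to depend on $x$.* We adapt a classical fixed-point-free mapping of the closed unit disk $C\subset\mathbb C$. Put $A(0)=\{1\}$ and

$$A(x)=\Big\{-\frac{x}{|x|}e^{is}:|s|\le\pi(1-|x|)\Big\}\qquad(x\ne0).$$

This mapping is continuous away from $0$. It is lower semicontinuous at $0$, because $d(1,A(x))\le\pi|x|$. Each value is a point or a circular arc, so it is contractible and $(1/2,r_x)$-paraconvex for some $r_x>0$.

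All values lie on the unit circle, and $A(x)=\{-x\}$ when $|x|=1$. Hence $D=\emptyset$. Assumptions 2–4 hold vacuously, and there is no solution.

## 6 Conclusions

Theorem 4.1 gives an answer to the question on convexity raised in [5]. With compact range and a closed feasible set, lower semicontinuous constraints can be combined with acyclic sublevel sets in every Banach space. Two conditions make this possible: uniform local paraconvexity of the acyclic constraint values, and lower semicontinuity of the bifunction at those diagonal points where convexity fails. Section 5 shows that neither can simply be removed.

Joint upper semicontinuity of the bifunction is still assumed. The theorem therefore does not contain the finite-dimensional results of [6], which weaken continuity while retaining convexity. The other question in [5], on the convergence of approximate solutions, is not addressed here.
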